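# Separating spatial dependence from varying coefficients: a Wasserstein characterization of minimax inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** A semiparametric varying-coefficient spatial autoregressive model is considered with fixed covariates, independent heteroskedastic errors satisfying known variance and kurtosis bounds, and coefficients in an intersection of $J$ ellipsoids. For every weight matrix, the difficulty of distinguishing two parameter values is shown to be governed by a Wasserstein distance $\rho$ between Gaussian random-coefficient models, which a semidefinite program computes. One linear-quadratic statistic succeeds when $\rho$ is large. No test succeeds when $\rho$ is small and the coefficient class is dilated by a factor of order $\sqrt{\log 2J}$. With sub-Gaussian errors and a bounded spatial multiplier, the error exponent has order $\rho^2$ in the same sense, and corresponding bounds are obtained for confidence intervals. The exact minimax rate for the spatial parameter is derived on periodic lattices with Sobolev coefficients and growing neighborhoods whose weights have polynomial spectral decay.

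*Keywords:* Linear-quadratic moments; Minimax rate; Semiparametric varying coefficient; Spatial autoregression; Wasserstein distance

## 1. Introduction

Neighboring units may have similar responses because they influence each other, or because their regression coefficients are similar. The two explanations have different policy implications and have led to different methods. Lee (2007) and Lin and Lee (2010) estimated spatial autoregressions from linear and quadratic moments of the residuals. Gelfand et al. (2003) modeled coefficients as Gaussian processes. McMillen (2003) showed that a misspecified mean can be mistaken for spatial dependence.

Sun, Zhang and Huang (2019) contrasted the autoregressive and random-effects approaches, and studied a model containing both explanations:

$$
y_i=\lambda\sum_{j=1}^n w_{ij}y_j+z_i^T\beta+x_i^T\alpha(u_i)+\varepsilon_i,\qquad i=1,\dots,n. \tag{1}
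$$

Here $W=(w_{ij})$ is known, $\beta\in\mathbb R^q$, and $\alpha$ is a vector of $p$ unknown functions. They proposed series-based two-stage least squares under a rank condition on the instruments. They left open the choice of the basis and its dimension, and inference on the integrated coefficient. Related estimators are due to Su and Jin (2010), Su (2012), Sun et al. (2014) and Malikov and Sun (2017). These papers give conditions under which particular estimators work. They do not determine when the two explanations can be separated at all.

Recent work shows that the question matters. Geniaux (2026) found that a flexible trend can absorb the spatial lag, and analyzed remedies with a fixed spline basis. Hayes and Levin (2024) and Wang and Jadbabaie (2025) studied the loss of information in parametric peer-effect models with growing degrees. Datta and Stein (2025) and Huang (2026) characterized when a regression slope is estimable under spatial confounding.

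This article answers the question for (1), for arbitrary fixed weights and covariates. The answer is that the two approaches above are dual. Up to constants and a dilation of the coefficient class, Gaussian random coefficients are least favorable and linear-quadratic moments are optimal. We assume independent errors with known moment bounds and a class defined by $J$ quadratic constraints. The dilation is of order $\sqrt{\log 2J}$, which is a constant for Sobolev classes.

Theorem 1 establishes the duality for testing. Its first two parts require only that $I-\lambda W$ be invertible, so they cover dense or directed networks, dominant units, near unit roots and irrelevant instruments. Under sub-Gaussian errors and polynomial size bounds, Theorems 2 and 3 give confidence intervals and adaptive estimators for $\lambda$, $\beta$, and values or integrals of $\alpha$. Theorem 4 gives the exact minimax rate for $\lambda$ in a family of lattice designs with growing neighborhoods. It shows that consistency depends on the shape of the weights as well as on the number of neighbors.

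The closest general results are those of Donoho (1994), Goldenshluger et al. (2015) and Armstrong and Kolesár (2018). In the Gaussian case they treat convex sets of means with a common covariance, where affine statistics suffice. In (1) the covariance changes with $\lambda$ and may carry all the information. Juditsky and Nemirovski (2016) constructed quadratic tests for such problems by convex programming, without a general guarantee of near-optimality. To our knowledge, the matching bounds below are new. We use the coefficient classes and the Gaussian-prior device of Juditsky and Nemirovski (2018).

Section 2 describes the procedure, and Section 3 states the finite-sample results. Section 4 analyzes wide neighborhoods. Section 5 concludes, and the Appendix contains the proofs.

## 2. Linear-quadratic moment procedure

We write $\|\cdot\|$ for Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm. All statements are conditional on the covariates.

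### 2.1. The distance between two parameter values

Let $S_\lambda=I-\lambda W$ and $\mu_i=z_i^T\beta+x_i^T\alpha(u_i)$, so that (1) reads $S_\lambda Y=\mu+\varepsilon$. The parameter of interest is $\psi=(\lambda,\theta)$, where $\lambda\in\Lambda$ and $\theta$ collects finitely many linear functionals of $(\beta,\alpha)$, up to known additive constants. We represent the coefficient class as

$$
\mu=\mu^\circ+Bv,\qquad \theta=\Gamma v,\qquad v\in\Theta=\{v:\|Q_lv\|\le1,\ l=1,\dots,J\}, \tag{2}
$$

where $v$ is finite-dimensional and $\mu^\circ,B,\Gamma,Q_l$ are known. Taking $\Gamma=0$ makes $\lambda$ the only target.

For example, let $\beta$ lie in a ball and let each $\alpha_l$ lie in a ball of a reproducing kernel Hilbert space. Only the projection of $\alpha_l$ on finitely many representers affects $(\mu,\theta)$. Hence (2) holds exactly, with $J=p+1$. Hölder balls of order at most one, restricted to the design points, have this form with $J\le pn^2+1$.

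Let $0<\sigma_-\le\sigma_+$ be known bounds on the error standard deviations. Define $\mathcal G(\psi)$ as the set of laws of $S_\lambda^{-1}(\mu^\circ+Bv+\varepsilon)$, where $v$ and $\varepsilon$ are independent Gaussian vectors such that

$$
\Gamma v=\theta\ \text{a.s.},\qquad E\|Q_lv\|^2\le1\ \ (l\le J),\qquad \varepsilon\sim N(0,D). \tag{3}
$$

Here $D$ is diagonal with entries in $[\sigma_-^2,\sigma_+^2]$. The vector $v$ may be noncentered or degenerate.

For two values $\psi_0,\psi_1\in\Lambda\times\Gamma\Theta$, put $S_j=S_{\lambda_j}$ and

$$
\Omega=S_0^{-1}S_0^{-T}+S_1^{-1}S_1^{-T},\qquad \tilde Y=\Omega^{-1/2}Y.
$$

Let $\mathcal G_j$ be the set of laws of $\tilde Y$ induced by $\mathcal G(\psi_j)$. Define

$$
\rho(\psi_0,\psi_1)=\min_{P_0\in\mathcal G_0,\ P_1\in\mathcal G_1}\mathcal W_2(P_0,P_1), \tag{4}
$$

where $\mathcal W_2^2(P_0,P_1)$ is the minimum of $E\|X_0-X_1\|^2$ over couplings with $X_j\sim P_j$.

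The quantity $\rho^2$ is the value of a semidefinite program. Indeed, the objective and constraints are linear in the second-moment matrix of $(1,v_0,\varepsilon_0,v_1,\varepsilon_1)$. Every positive semidefinite matrix with first entry one is realized in this way by a Gaussian vector.

### 2.2. The test

Let $\mathcal Q$ consist of the functions $\varphi(y)=\frac12y^TAy+b^Ty$ with $A$ symmetric and $\|A\|\le1$. Set

$$
\Psi(\varphi;P_0,P_1)=E_{P_1}\left[\varphi-\tfrac14\|\nabla\varphi\|^2\right]-E_{P_0}\left[\varphi+\tfrac14\|\nabla\varphi\|^2\right]. \tag{5}
$$

Choose $\varphi\in\mathcal Q$ to maximize the concave function $\min_{\mathcal G_0\times\mathcal G_1}\Psi$. Let $c^*$ be the midpoint between the minimum of the first expectation in (5) and the maximum of the second. The test selects $\psi_1$ if $\varphi(\tilde Y)>c^*$, and $\psi_0$ otherwise.

This statistic is linear-quadratic in the residual $S_0Y$, as are the moments of Lee (2007). The program chooses the instrument and the quadratic matrix together. No series truncation is needed.

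### 2.3. Confidence sets

Let $\epsilon=n^{-C_1}$ for a large constant $C_1$. Take an $\epsilon$-net of $\Lambda$, and an $\epsilon$-net of $(1-\epsilon)\Gamma\Theta$ in the norm with unit ball $\Gamma\Theta$, both of minimal size. Let $\mathcal N$ be their product.

Given $r>0$, run one test for each unordered pair in $\mathcal N$ with $\rho>r$. Let $\hat{\mathcal C}_r$ be the set of points that lose no test. This use of pairwise tests follows Birgé (1983) and Goldenshluger et al. (2015).

## 3. Finite-sample results

Fix $\kappa\ge3$ and let $n\ge2$. In this section, positive constants $c,C$ depend only on $\kappa,\sigma_-,\sigma_+$.

**Condition A.**

- **A.1** $\Lambda\subset[-\kappa,\kappa]$, and $S_\lambda$ is invertible for $\lambda\in\Lambda$.
- **A.2** The representation (2) holds and $\Theta$ is bounded.
- **A.3** The errors are independent and centered, with standard deviations $\sigma_i\in[\sigma_-,\sigma_+]$ and $E\varepsilon_i^4\le\kappa\sigma_i^4$.
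- **A.4** $E\exp\{\varepsilon_i^2/(\kappa\sigma_i^2)\}\le2$ for all $i$.
- **A.5** $\dim\theta\le\kappa$, and $\|WS_\lambda^{-1}\|$, $\|\mu^\circ\|$, $\|Bv\|$, $\|\Gamma v\|$ are at most $n^\kappa$ on $\Lambda\times\Theta$.
- **A.6** $\|WS_\lambda^{-1}\|\le\kappa$ for $\lambda\in\Lambda$.

Conditions A.1–A.3 define the model. They contain no rank or identification requirement. Condition A.4 gives exponential bounds, and A.5 controls the size of $\mathcal N$. Condition A.6 follows from the usual bounds on row and column sums. It is used only to sharpen the lower bounds. Gaussian errors satisfy the moment restrictions, and all our lower bounds use only Gaussian errors.

Throughout, the dilation factor is

$$
t=1+\sqrt{2\log(8J)}.
$$

### 3.1. Testing

The first lemma connects (4) and (5). It uses the Gaussian transport map (see Gelbrich, 1990) at the midpoint of the interpolation of McCann (1997). It is related to known comparisons between $\mathcal W_2$ and negative Sobolev norms (Peyre, 2018).

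**Lemma 1.** *Let $P_j=N(a_j,M_j)$, $j=0,1$, with $M_j$ positive definite.*

*(i) Some $\varphi\in\mathcal Q$ satisfies $\Psi(\varphi;P_0,P_1)\ge\mathcal W_2^2(P_0,P_1)/4$.*

*(ii) If $M_0,M_1\succeq2\tau^2I$ and $P_j'=N(a_j,M_j-\tau^2I)$, then $\mathcal W_2(P_0',P_1')\le2\mathcal W_2(P_0,P_1)$.*

The risk of a test of $\psi_0$ against $\psi_1$ is the sum of its two worst-case error probabilities. The worst case is over $v\in\Theta$ with $\Gamma v=\theta_j$ and over the permitted error laws. Let $\mathrm{Risk}(\Theta)$ be the infimum over all tests, and let $\Phi$ be the standard normal distribution function.

**Theorem 1.** *Assume A.1–A.3, and let $\rho=\rho(\psi_0,\psi_1)$ be computed for $\Theta$.*

*(a) The test of Section 2.2 has risk at most $C/\rho^2$ over $\Theta$. Under A.4 its risk is at most $8e^{-c\rho^2}$. Both bounds persist if $\varepsilon$ is replaced by $\varepsilon+e$, where $e$ is any random vector with $\|e\|\le\rho/8$.*

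*(b) $\mathrm{Risk}(t\Theta)\ge 3/4-4\rho/\sigma_-$.*

*(c) Under A.6, $\mathrm{Risk}(t\Theta)\ge\Phi(-C\rho)$.*

Thus, under A.4 and A.6, if any procedure has a small risk $\gamma$ on $t\Theta$, a linear-quadratic test has risk at most $C\gamma^{c}$ on $\Theta$. This comparison includes likelihood and Bayesian procedures that know the errors to be Gaussian.

### 3.2. Confidence intervals and adaptation

Let $\vartheta(\psi)$ be a real 1-Lipschitz function, such as a coordinate of $\psi$. Define the modulus

$$
\Delta_\Theta(r)=\sup\{|\vartheta(\psi_0)-\vartheta(\psi_1)|:\rho(\psi_0,\psi_1)\le r\}.
$$

Let $\mathrm{Len}(\Theta,\gamma)$ be the infimum of the lengths of fixed-length intervals that cover $\vartheta(\psi)$ with probability at least $1-\gamma$, uniformly over the model.

**Theorem 2.** *Assume A.1–A.5. Let $0<\gamma\le1/5$ and $r=C\sqrt{\log(n/\gamma)}$, with $C$ sufficiently large.*

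*(a) Any two points of $\hat{\mathcal C}_r$ satisfy $\rho\le r$. With probability at least $1-\gamma$, the set contains a point within Euclidean distance $1/n$ of the true $\psi$. Consequently,*

$$
\mathrm{Len}(\Theta,\gamma)\le\Delta_\Theta(r)+2/n.
$$

*(b) $\mathrm{Len}(t\Theta,\gamma)\ge\Delta_\Theta(\sigma_-/16)$.*

*(c) Under A.6, $\mathrm{Len}(t\Theta,\gamma)\ge\Delta_\Theta\big(c\sqrt{\log(1/\gamma)}\big)$.*

In particular, under Condition A and for $\gamma\le\min(1/n,1/5)$,

$$
\Delta_{\Theta/t}\big(c\sqrt{\log(1/\gamma)}\big)\le \mathrm{Len}(\Theta,\gamma)\le\Delta_\Theta\big(C\sqrt{\log(1/\gamma)}\big)+\frac2n .
$$

This is an analogue for (1) of the modulus theorem of Donoho (1994). The next result chooses the smoothness class from the data by the method of Lepskii (1991). It deletes no observations and therefore leaves the network intact.

**Theorem 3.** *Let $\Theta_1,\dots,\Theta_M$ be classes satisfying A.1–A.5 whose sets of attainable $(\mu,\theta)$ are increasing, and let $0<\gamma\le1/5$. There is one estimator $\hat\vartheta$ such that, for every $m$ and every parameter in class $m$,*

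$$
P\Big\{|\hat\vartheta-\vartheta(\psi)|\le\Delta_{\Theta_m}\big(C\sqrt{\log(nM/\gamma)}\big)+2/n\Big\}\ge1-\gamma .
$$

## 4. Analysis of wide neighborhoods

We now let the coefficients vary over the same space that defines the neighbors. Let $u_1,\dots,u_n$ be the periodic lattice $\{0,1/N,\dots,(N-1)/N\}^d$, where $n=N^d$ and $N$ is even. For $j\in\{-N/2+1,\dots,N/2\}^d$, let $f_j$ be the unit Fourier vector and let $|j|$ be the maximum norm. The discrete Sobolev norm of order $s>0$ is given by

$$
\|\alpha_l\|_s^2=n^{-1}\sum_j(1+|j|)^{2s}|f_j^*\alpha_l|^2 .
$$

Let $K$ be a symmetric, translation-invariant stochastic matrix with eigenvalues $g_j$ and diagonal entry $\bar g$. Removing the diagonal and normalizing the rows gives $W=(K-\bar gI)/(1-\bar g)$. The neighborhood width is $h$, so $k=nh^d$ is the effective number of neighbors.

**Condition B.** The quantities $d,p,q,s,a,L,\kappa,\bar\lambda,\beta^\circ,\sigma_\pm$ are fixed, with $L>0$.

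- **B.1** $h\to0$, $k\to\infty$, and $|g_j|\le\kappa(1+h|j|)^{-a}$, where $a>d/2$ and $a\ne2s+d$.
- **B.2** For $1/h\le\omega\le N/2$, at least $\omega^d/\kappa$ frequencies with $\omega/4\le|j|\le\omega$ satisfy $|g_j|\ge(h\omega)^{-a}/\kappa$.
- **B.3** The entries of $x_i,z_i$ are bounded by $\kappa$, and $x_{i1}=1$. The coefficient class is $\|\alpha_l\|_s\le L$ for $l\le p$ and $\|\beta-\beta^\circ\|\le L$.
- **B.4** With $Z=(z_1,\dots,z_n)^T$, we have $\sum_{0<|j|\le\omega}|f_j^*Z\beta^\circ|^2\le\kappa\omega^d$ for $\omega\ge1/h$.
- **B.5** $\Lambda=[-\bar\lambda,\bar\lambda]$ with $0<\bar\lambda<1$, and A.3–A.4 hold with $\sigma_-<\sigma_+$.

The exponent $a$ measures the smoothness of the weights. For a centered uniform window on $hN$ points in dimension one,

$$
g_j=\frac{\sin(\pi hj)}{hN\sin(\pi j/N)},
$$

so the spectral conditions hold with $a=1$. Squaring this matrix gives triangular weights and $a=2$. In any dimension, they hold for the Matérn-type weights $K=\{I+(hN)^2\mathcal L\}^{-a/2}$, where $\mathcal L$ is the lattice Laplacian. Condition B.4 is automatic if $\beta^\circ=0$. It also allows nonzero slopes on covariates with a flat spectrum.

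**Theorem 4.** *Assume Condition B. Put $b=\min(a,2s+d)$ and*

$$
\delta_n=\max\left\{\Big(\frac kn\Big)^{1/2},\ \Big(\frac kn\Big)^{b/d}n^{(2b-d)/(4s+d)},\ k^{b/d}n^{-2s/d}\right\}. \tag{6}
$$

*Then, with the supremum taken over the model,*

$$
\inf_{\hat\lambda}\ \sup E|\hat\lambda-\lambda|\asymp\min(\delta_n,1).
$$

*In particular, $\lambda$ is uniformly consistently estimable if and only if $\delta_n\to0$.*

The first term of (6) is the rate found by Lee (2004) for parametric models with growing neighborhoods. It is attainable here exactly when $k=O(n^{(4s-d)/(4s+d)})$. The other terms involve scales familiar from nonparametric testing and variance estimation (Ingster and Suslina, 2003; Wang et al., 2008), modified by the spectrum of the weights.

For $d=s=1$ the theorem gives the following rates.

| Weights | $\delta_n$ | Consistency if and only if |
|---|---|---|
| Uniform, $a=1$ | $\max\{\sqrt{k/n},\ kn^{-4/5}\}$ | $k=o(n^{4/5})$ |
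| Triangular, $a=2$ | $\max\{\sqrt{k/n},\ k^2n^{-7/5}\}$ | $k=o(n^{7/10})$ |
| Smooth, $a>3$ | $\max\{\sqrt{k/n},\ k^3n^{-2}\}$ | $k=o(n^{2/3})$ |

With $k\asymp n^{3/4}$, for example, $\lambda$ is consistently estimable under uniform weights but not under triangular weights. A sharp neighborhood boundary creates high-frequency dependence that smooth coefficients cannot reproduce.

## 5. Concluding remarks

We have characterized what can be learned in model (1) through one computable distance. Its minimizers supply least favorable Gaussian random coefficients, and a companion saddle-point problem supplies the moment conditions.

The general bounds involve unoptimized constants and the dilation $t$. At a fixed confidence level, the arguments of the modulus in Theorem 2 also differ by a factor of order $\sqrt{\log n}$. Theorem 4 has neither a dilation nor a logarithmic gap. All risks are conditional on the design. Averaging over randomized covariates before taking the worst case is a different problem and may give smaller risks.

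## Appendix A. Proofs

We use two standard facts. First, under A.3, the variable $w^T\varepsilon+\varepsilon^TF\varepsilon$ has variance at most $C(\|w\|^2+\|F\|_F^2)$. Under A.4, the probability that it deviates from its mean by at least $x$ is at most

$$
4\exp\left[-c\min\left\{\frac{x^2}{\|w\|^2+\|F\|_F^2},\frac{x}{\|F\|}\right\}\right], \tag{7}
$$

by the Hoeffding and Hanson–Wright inequalities (Rudelson and Vershynin, 2013). Second, a 1-Lipschitz function of a standard normal vector exceeds its mean by $x$ with probability at most $e^{-x^2/2}$.

**Proof of Lemma 1.** *Part (i).* The matrix

$$
H=M_0^{-1/2}(M_0^{1/2}M_1M_0^{1/2})^{1/2}M_0^{-1/2}
$$

is positive definite and satisfies $HM_0H=M_1$. Let $X_0\sim P_0$ and $X_1=a_1+H(X_0-a_0)\sim P_1$. Put $\bar X=(X_0+X_1)/2$ and $V=(X_1-X_0)/2$. Then $V=A\bar X+b$ for a constant vector $b$, where $A=(H-I)(H+I)^{-1}$ is symmetric and $\|A\|\le1$. The corresponding $\varphi\in\mathcal Q$ satisfies

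$$
\varphi(X_1)-\varphi(X_0)=2\|V\|^2,\qquad \nabla\varphi(X_1)=V+AV,\qquad\nabla\varphi(X_0)=V-AV .
$$

Hence

$$
\Psi=\tfrac32E\|V\|^2-\tfrac12E\|AV\|^2\ge E\|V\|^2\ge\mathcal W_2^2(P_0,P_1)/4.
$$

*Part (ii).* For every quadratic $\varphi$ and all $x_0,x_1$,

$$
\begin{aligned}
\varphi(x_1)-\varphi(x_0)&=\tfrac12\{\nabla\varphi(x_0)+\nabla\varphi(x_1)\}^T(x_1-x_0)\\
&\le\tfrac18\|\nabla\varphi(x_0)\|^2+\tfrac18\|\nabla\varphi(x_1)\|^2+\|x_1-x_0\|^2 .
\end{aligned}
$$

Replacing both $P_j$ by $P_j'$ leaves $E_{P_1}\varphi-E_{P_0}\varphi$ unchanged. Also $E_{P_j'}\|\nabla\varphi\|^2\ge\frac12E_{P_j}\|\nabla\varphi\|^2$, because $M_j-\tau^2I\succeq M_j/2$. Integrating the display under an optimal coupling of $P_0,P_1$ gives $\Psi(\varphi;P_0',P_1')\le\mathcal W_2^2(P_0,P_1)$. Now apply (i) to $P_0',P_1'$. ∎

**Proof of Theorem 1.** Put $R_j=\Omega^{-1/2}S_j^{-1}$. Under $\psi_j$ we have $\tilde Y=R_j(\mu+\varepsilon)$, and

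$$
R_0R_0^T+R_1R_1^T=I. \tag{8}
$$

The triples $(Ev,Evv^T,D)$ allowed by (3) form a closed convex set. It is bounded because $\sum_lQ_l^TQ_l$ is positive definite by A.2. Thus the first and second raw moments of $\mathcal G_j$ form a compact convex set. In particular, the minimum in (4) is attained.

*Part (a).* Assume $\rho>0$. The function $\Psi$ is affine in these moments and concave in $(A,b)$. The minimax theorem (Sion, 1958) and Lemma 1(i) give

$$
\max_{\mathcal Q}\min_{\mathcal G_0\times\mathcal G_1}\Psi=\min_{\mathcal G_0\times\mathcal G_1}\max_{\mathcal Q}\Psi\ge\rho^2/4 .
$$

The maxima exist because $\Psi\to-\infty$ uniformly as $\|b\|\to\infty$.

Subtract $c^*$ from the maximizer $\varphi$, and put $s_j=2j-1$. Then

$$
E\left[s_j\varphi-\tfrac14\|\nabla\varphi\|^2\right]\ge\rho^2/8 \tag{9}
$$

on $\mathcal G_j$. Every model law under $\psi_j$ has the same first two moments as a member of $\mathcal G_j$ with degenerate $v$. So (9) holds for every such law.

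Fix one of them, and set

$$
\tilde\varphi=s_j\varphi-\tfrac18\|\nabla\varphi\|^2,\qquad V=E\|\nabla\varphi(\tilde Y)\|^2.
$$

By (9), $E\tilde\varphi\ge(\rho^2+V)/8$. Moreover, $\nabla\tilde\varphi=(s_jI-A/4)\nabla\varphi$, and the Hessian $\tilde A$ of $\tilde\varphi$ has norm at most $5/4$. Therefore

$$
\|\nabla\tilde\varphi(E\tilde Y)\|^2+\|\tilde AR_jD^{1/2}\|_F^2=E\|\nabla\tilde\varphi(\tilde Y)\|^2\le2V .
$$

Since $\|R_j\|\le1$ by (8), we can write $\tilde\varphi(\tilde Y)$ as a constant plus $w^T\varepsilon+\varepsilon^TF\varepsilon$, with $\|w\|^2+\|F\|_F^2\le CV$ and $\|F\|\le1$.

The event $\tilde\varphi(\tilde Y)\le\rho^2/16$ requires a deviation of at least $(\rho^2+V)/16$. By Chebyshev's inequality its probability is at most $CV/(\rho^2+V)^2\le C/\rho^2$. Under A.4, (7) bounds it by $4e^{-c\rho^2}$.

Outside this event, every $e$ with $\|e\|\le\rho/8$ satisfies

$$
s_j\varphi(\tilde Y+R_je)\ge s_j\varphi(\tilde Y)-\|\nabla\varphi(\tilde Y)\|\|e\|-\tfrac12\|e\|^2\ge\tilde\varphi(\tilde Y)-\tfrac52\|e\|^2>0 .
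$$

The test then selects $\psi_j$.

*Part (b).* We may assume $\rho\le\sigma_-/5$, since otherwise the bound is negative. Let $P_j=N(a_j,M_j)$ attain (4), with coefficient vectors $v_j$. By (3), $\|Q_lv_j\|$ is a 1-Lipschitz function of a standard normal vector and has mean at most one. Hence

$$
P(v_j\notin t\Theta)\le Je^{-(t-1)^2/2}=1/8. \tag{10}
$$

Averaging error probabilities over $v_0,v_1$ gives

$$
\mathrm{Risk}(t\Theta)\ge3/4-\mathrm{TV}(P_0,P_1).
$$

By (8), $M_0+M_1\succeq\sigma_-^2I$. In any unit direction, one of the two standard deviations is therefore at least $\sigma_-/\sqrt2$. They differ by at most $\rho$, so both exceed $\sigma_-/2$. Thus $M_j\succeq2\tau^2I$ with $\tau=\sigma_-/\sqrt8$.

Lemma 1(ii) provides a coupling $\xi_j\sim P_j'$ with $E\|\xi_0-\xi_1\|^2\le4\rho^2$. Adding independent $N(0,\tau^2I)$ noise to $\xi_j$ yields $P_j$. Consequently,

$$
\mathrm{TV}(P_0,P_1)\le E\left[1-2\Phi\left(-\frac{\|\xi_0-\xi_1\|}{2\tau}\right)\right]\le\frac\rho\tau\le\frac{4\rho}{\sigma_-}.
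$$

*Part (c).* Use the same minimizers, now with no restriction on $\rho$. By A.6, $S_0S_1^{-1}=I+(\lambda_1-\lambda_0)WS_1^{-1}$ and its inverse are bounded. Since $R_1=R_0S_0S_1^{-1}$, (8) gives $R_jD_jR_j^T\succeq2\tau^2I$ for a constant $\tau>0$.

We can therefore take the smoothing noise from the errors alone. That is, $\tilde Y=\xi_j+\tau\zeta$ under $P_j$, where $\xi_j\sim P_j'$ and $\zeta$ is standard normal and independent of $(v_j,\xi_j)$. Couple $\xi_0,\xi_1$ by Lemma 1(ii), and draw each $v_j$ from its conditional law given $\xi_j$. By (10) and Markov's inequality, the event

$$
\mathcal E=\{v_0,v_1\in t\Theta,\ \|\xi_0-\xi_1\|\le4\rho\}
$$

has probability at least $1/2$. The risk of any test $\chi$ over $t\Theta$ is at least

$$
E[1_{\{v_0\in t\Theta\}}\chi(\xi_0+\tau\zeta)]+E[1_{\{v_1\in t\Theta\}}\{1-\chi(\xi_1+\tau\zeta)\}].
$$

Restrict both terms to $\mathcal E$ and integrate over $\zeta$ first. The Neyman–Pearson lemma bounds the sum below by $2\Phi(-2\rho/\tau)P(\mathcal E)\ge\Phi(-2\rho/\tau)$. ∎

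**Proof of Theorem 2.** *Part (a).* If two grid points have $\rho>r$, one loses their test. This proves the first assertion. The volumetric bound for nets and A.5 give $|\mathcal N|\le n^C$.

Let $(\lambda,v)$ be the true parameter. Choose $(\lambda^*,\theta^*)\in\mathcal N$ with $|\lambda-\lambda^*|\le\epsilon$ and $(1-\epsilon)\Gamma v=\theta^*+\epsilon\Gamma v'$ for some $v'\in\Theta$. Then $v^*=(1-\epsilon)v-\epsilon v'$ belongs to $\Theta$, with $\Gamma v^*=\theta^*$ and $v-v^*\in2\epsilon\Theta$. For large $C_1$, the point $\psi^*=(\lambda^*,\theta^*)$ is within $1/n$ of $\psi$. Furthermore,

$$
S_{\lambda^*}Y=\mu^\circ+Bv^*+\varepsilon+e,\qquad e=(\lambda-\lambda^*)WY+B(v-v^*).
$$

By A.4 and Markov's inequality, $\|\varepsilon\|^2\le C\{n+\log(1/\gamma)\}$ with probability at least $1-\gamma/2$. On this event A.5 gives

$$
\|e\|\le\epsilon n^\kappa(2n^\kappa+\|\varepsilon\|+2)\le r/8.
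$$

Apply Theorem 1(a) with perturbation $e1_{\{\|e\|\le r/8\}}$. The probability that $\psi^*$ loses some test is at most $\gamma/2+8|\mathcal N|e^{-cr^2}\le\gamma$.

For the interval, extend the convex hull of $\vartheta(\hat{\mathcal C}_r)$ by $1/n$ on each side. If the set is empty, report an arbitrary point.

*Parts (b) and (c).* Suppose an interval valid over $t\Theta$ has length less than $\Delta_\Theta(r')$. There is then a pair with $\rho\le r'$ whose two target values it can never cover together. Rejecting $\psi_0$ when its value is not covered gives a test with risk at most $2\gamma$.

For $r'=\sigma_-/16$ this contradicts Theorem 1(b). Under A.6, for $r'=c\sqrt{\log(1/\gamma)}$ it contradicts Theorem 1(c), because $\Phi(-Cr')>2\gamma$ for all $\gamma\le1/5$ when $c$ is small. ∎

**Proof of Theorem 3.** Construct the interval $I_m$ of Theorem 2(a) for each class, with error probability $\gamma/M$. Let $\hat m$ be the least index for which $\bigcap_{l\ge\hat m}I_l$ is nonempty, and let $\hat\vartheta$ be the midpoint of this intersection. If the truth belongs to class $m$, all $I_l$ with $l\ge m$ cover it with probability at least $1-\gamma$. Then $\hat m\le m$, so both $\hat\vartheta$ and $\vartheta(\psi)$ belong to $I_m$. ∎

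**Proof of Theorem 4.** Constants may now depend on the fixed quantities in Condition B, and $n$ is large. We take $\mu^\circ=Z\beta^\circ$, $\Gamma=0$ and $J=p+1$. Condition A holds after enlarging its constant.

Let $\omega_*=n^{2/(4s+d)}$, which solves $\omega^{-d/2}=n\omega^{-2s-d}$. Formula (6) splits into three cases.

- **Case I:** $\omega_*\le1/h$. Then $\delta_n=h^{d/2}$.
- **Case II:** $\omega_*>1/h$ and $a>2s+d$. Then $\delta_n=nh^{2s+d}$.
- **Case III:** $\omega_*>1/h$ and $a<2s+d$. Then $\delta_n=nh^a\min(\omega_*,N)^{a-2s-d}$.

Set $\omega=1/h$ in Cases I and II. Set $\omega=\min(\omega_*,c_0N)$ in Case III, where $c_0<1/4$ is a small constant. In all cases $1/h\le\omega\le c_0N$. With

$$
g=(h\omega)^{-a},\qquad\eta=n\omega^{-2s-d},
$$

we have

$$
\delta_n\asymp(\omega^{-d/2}+\eta)/g. \tag{11}
$$

By B.1, $\bar g=n^{-1}\sum_jg_j\to0$. Write $S_\lambda=c_\lambda(I-\nu_\lambda K)$, where

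$$
c_\lambda=1+\frac{\lambda\bar g}{1-\bar g},\qquad \nu_\lambda=\frac{\lambda}{1-\bar g+\lambda\bar g}.
$$

For a pair with $\delta=|\lambda_1-\lambda_0|>0$, the symmetric matrix $T=S_0S_1^{-1}$ has eigenvalues $T_j=T(g_j)$, where

$$
T(x)=\frac{c_{\lambda_0}}{c_{\lambda_1}}\,\frac{1-\nu_{\lambda_0}x}{1-\nu_{\lambda_1}x}.
$$

On $[-1,1]$ we have $T(x)\asymp1$ and $|T'(x)|\asymp\delta$, and $T'$ has the sign of $\lambda_1-\lambda_0$. Also $T(0)\to1$ uniformly. Finally, $\|\Omega^{-1/2}y\|\asymp\|S_0y\|$, so we may evaluate $\rho$, up to constants, from the laws of $S_0Y$.

*Step 1: approximation.* For each sufficiently large integer $M\le n$, there is a subspace $\mathcal V_M$ of dimension at most $M$, containing the columns of $Z$, such that

$$
\operatorname{dist}(\mu,\mathcal V_M)^2\le CnM^{-2s/d}\sum_l\|\alpha_l\|_s^2 \tag{12}
$$

for all coefficients. To obtain it, adjoin the products of each covariate $x_{\cdot l}$ with trigonometric polynomials of degree at most $cM^{1/d}$. The bound follows from Parseval's identity and B.3.

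*Step 2: removing the unknown variances.* Let $\mathcal J$ be the set of frequencies in B.2, and let $m=|\mathcal J|\asymp\omega^d$. For $j\in\mathcal J$, put $j'=j+(N/2,0,\dots,0)$ modulo $N$. Then $|j'|\ge N/4$, so $|g_{j'}|\le\kappa(4c_0)^ag$. For small $c_0$,

$$
|g_j|+|g_{j'}|\le Cg,\qquad|g_j-g_{j'}|\ge cg. \tag{13}
$$

Let $U_+$ and $U_-$ have the orthonormal columns $(f_j+f_{j'})/\sqrt2$ and $(f_j-f_{j'})/\sqrt2$, respectively, for $j\in\mathcal J$. These are supported on the sites where $Nu_{i1}$ is even and odd, respectively. Hence $U_+^*DU_-=0$ for every diagonal $D$.

For admissible variance matrices $D_0,D_1$, define

$$
\Xi=TD_1T-D_0,\qquad F=U_+^*\Xi U_-=U_+^*TD_1TU_- .
$$

By (13), $\|\{T-T(0)I\}U_\pm\|\le C\delta g$. Since $f_j^*D_1f_{j'}$ is real, it follows that

$$
\|F\|\le C\delta g,\qquad F_{jj}=\frac{\operatorname{tr}D_1}{2n}(T_j^2-T_{j'}^2). \tag{14}
$$

Let $H$ be the diagonal matrix with entries $\operatorname{sign}(g_j-g_{j'})$. The terms $H_{jj}F_{jj}$ have a common sign, so

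$$
|\operatorname{tr}(HF^*)|\ge cm\delta g. \tag{15}
$$

The $m$ singular values of $F$ therefore sum to at least $cm\delta g$, and each is at most $C\delta g$. It follows that $F$, and hence $\Xi$, has at least $c_1m$ singular values of size at least $c_1\delta g$.

*Step 3: a lower bound on $\rho$.* Take any members of $\mathcal G(\lambda_0)$ and $\mathcal G(\lambda_1)$, and let $\Sigma_j=\operatorname{Cov}(Bv_j)$. The two covariances of $S_0Y$ are

$$
M_0=\Sigma_0+D_0,\qquad M_1=T(\Sigma_1+D_1)T.
$$

Put $M=\lfloor c_1m/16\rfloor$. By (3) and (12), the compression of $\Sigma_j$ to $\mathcal V_M^\perp$ has trace at most $CnM^{-2s/d}$. Adjoin its leading $M$ eigenvectors to $\mathcal V_M$. This gives a space $\mathcal E_j$ of dimension at most $2M$ such that the compression of $\Sigma_j$ to $\mathcal E_j^\perp$ has norm at most $C\eta$.

Let $\Pi$ project onto $(\mathcal E_0+T\mathcal E_1)^\perp$. Then

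$$
\|\Pi\Sigma_0\Pi\|+\|\Pi T\Sigma_1T\Pi\|\le C\eta,\qquad\operatorname{rank}(\Xi-\Pi\Xi\Pi)\le8M\le c_1m/2 .
$$

Suppose $\delta g\ge C_2\eta$ for a large constant $C_2$. Step 2 and Weyl's singular value inequalities give

$$
\|\Pi(M_1-M_0)\Pi\|_F\ge c\sqrt m\,\delta g,\qquad\|\Pi M_j\Pi\|\le C.
$$

For any coupled centered vectors $X_0,X_1$ with covariances $\Pi M_j\Pi$,

$$
\Pi(M_1-M_0)\Pi=E[(X_1-X_0)X_1^T]+E[X_0(X_1-X_0)^T].
$$

Cauchy–Schwarz, applied row by row, gives $\|E\xi X^T\|_F^2\le\|EXX^T\|\,E\|\xi\|^2$. Thus the last display has Frobenius norm at most $C(E\|X_1-X_0\|^2)^{1/2}$. Centering and projecting can only reduce a coupling cost. Hence $\rho\ge c\sqrt m\,\delta g$ whenever $\delta g\ge C_2\eta$, and

$$
\Delta_\Theta(r)\le C(\eta+r\omega^{-d/2})/g. \tag{16}
$$

*Step 4: the upper bound on the risk.* By (16) and Theorem 2(a), there is an estimator $\tilde\lambda\in\Lambda$ whose error is at most

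$$
\ell=C(\eta+\omega^{-d/2}\sqrt{\log n})/g
$$

with probability at least $1-1/n$. If $\eta\ge\omega^{-d/2}\sqrt{\log n}$, then (11) gives the desired risk bound.

Otherwise $\omega^{2s+d/2}>n/\sqrt{\log n}$, so $\ell g\le n^{-c}$. We remove the logarithm by a local refinement. Round $\tilde\lambda$ to the nearest point $\lambda^\circ$ of $\ell\mathbb Z\cap\Lambda$. With probability at least $1-1/n$, this is one of at most five deterministic points within $2\ell$ of the true $\lambda$. Summing over these points, it suffices to construct, for each fixed such $\lambda^\circ$, an estimator in $\Lambda$ with risk $O(\delta_n)$.

Let $I^\circ=\Lambda\cap[\lambda^\circ-2\ell,\lambda^\circ+2\ell]$ and $G=K(I-\nu_{\lambda^\circ}K)^{-1}$. For a trial value $x\in I^\circ$, we have $S_xY=T(\mu+\varepsilon)$, where

$$
T=\frac{c_x}{c_\lambda}\{I-(\nu_x-\nu_{\lambda^\circ})G\}\{I-(\nu_\lambda-\nu_{\lambda^\circ})G\}^{-1}.
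$$

The span of the columns of $U_+$ and $U_-$ is invariant under $G$. On it, both displayed multiples of $G$ have norm at most $C\ell g\le Cn^{-c}$. A Neumann expansion therefore approximates $U_\pm^*T$, within $1/n$ in norm, by $U_\pm^*$ times a polynomial in $G$ of some fixed degree $d_0$.

Let $\mathcal V=\sum_{i=0}^{d_0}G^i\mathcal V_M$, now with $M=\lfloor c_2m/(d_0+1)\rfloor$ and $c_2$ small. Let $\Pi_\pm$ project $\mathbb C^m$ onto the orthogonal complement of the span of $U_\pm^*\mathcal V$. These projections have corank at most $c_2m$ and do not depend on $x$ or $\lambda$. By (12) and $\|\mu\|\le C\sqrt n$,

$$
\|\Pi_\pm U_\pm^*T\mu\|^2\le C(n\omega^{-2s}+1). \tag{17}
$$

Define $\hat\lambda$ as a minimizer over $I^\circ$ of $|Q(x)|$, where

$$
Q(x)=\operatorname{Re}\{(U_+^*S_xY)^*\Pi_+H\Pi_-(U_-^*S_xY)\}.
$$

The part of $Q(x)$ quadratic in $\varepsilon$ has expectation $Q_0(x)=\operatorname{Re}\operatorname{tr}(\Pi_+H\Pi_-F^*)$. Here $F$ corresponds to the pair $(x,\lambda)$ and the true variances. The nuclear norm of $\Pi_+H\Pi_--H$ is at most $2c_2m$. For small $c_2$, (14) and (15) yield

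$$
Q_0(\lambda)=0,\qquad |Q_0(x)|\ge cmg|x-\lambda| .
$$

The matrix of the quadratic form has Frobenius norm at most $C\sqrt m$. Together with (17), this gives

$$
E|Q(x)-Q_0(x)|\le C(\sqrt m+n\omega^{-2s}),\qquad x\in I^\circ.
$$

The difference $Q-Q_0$ is a quadratic polynomial in $x$. Interpolation at the endpoints and midpoint of $I^\circ$ gives the same bound for its expected supremum. Since $|Q(\hat\lambda)|\le|Q(\lambda)|$,

$$
cmg|\hat\lambda-\lambda|\le2\sup_{I^\circ}|Q-Q_0| .
$$

Taking expectations and using (11) proves the upper bound. When $\delta_n>1$, use the constant estimator zero.

*Step 5: the lower bound on the risk.* Choose a pair at distance $\delta=c_3\min(\delta_n,1)$, with $c_3$ small. We construct laws satisfying (3) for the class $\Theta/t$.

Fix $\sigma\in(\sigma_-,\sigma_+)$. Under $\lambda_1$ take $D_1=\sigma^2I$ and $\beta=\beta^\circ$. Under $\lambda_0$ take $D_0=T(0)^2\sigma^2I$ and $\beta=T(0)\beta^\circ$. These choices are admissible because $T(0)\to1$. Set $\alpha_l=0$ for $l>1$, and put

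$$
d_j=\sigma^2\{T_j^2-T(0)^2\},\qquad\text{so that}\quad|d_j|\le C\delta|g_j| .
$$

For a cutoff $\omega_0$, let $\alpha_1$ be Gaussian with Fourier support in $|j|\le\omega_0$ and covariance diagonal in the Fourier basis. At these frequencies, specify it as follows.

- Under $\lambda_0$, its $j$th coefficient has mean $\{T_j-T(0)\}f_j^*Z\beta^\circ$ and variance $\max(d_j,0)$.
- Under $\lambda_1$, the coefficient has mean zero and variance $\max(-d_j,0)/T_j^2$.

Since $g_j=g_{-j}$, these are the moments of real Gaussian vectors.

The two laws of $S_0Y$ have covariances diagonal in the Fourier basis and bounded below. Their means and variances agree at all $|j|\le\omega_0$. With $b_j=1+|f_j^*Z\beta^\circ|^2$, we obtain

$$
\mathcal W_2^2\le C\delta^2\sum_{|j|>\omega_0}(1+h|j|)^{-2a}b_j, \tag{18}
$$

and, under either law,

$$
E\|\alpha_1\|_s^2\le C\delta+\frac{C\delta}{n}\sum_{0<|j|\le\omega_0}(1+|j|)^{2s}(1+h|j|)^{-a}b_j. \tag{19}
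$$

The first term in (19) accounts for $j=0$, where $b_0\le Cn$. By B.4, $\sum_{0<|j|\le x}b_j\le Cx^d$ for $x\ge1/h$. We bound the sums over dyadic shells starting at $1/h$.

- In Case I take $\omega_0=0$. Then (18) is at most $C\delta^2h^{-d}=C\delta^2/\delta_n^2$, and (19) is at most $C\delta$.
- In Case II take $\omega_0=N$. Then (18) vanishes, and (19) is at most $C\delta+C\delta h^{-2s-d}/n=C\delta+C\delta/\delta_n$.
- In Case III take $\omega_0=\min(\omega_*,N)$. Then (19) is at most $C\delta+C\delta h^{-a}\omega_0^{2s+d-a}/n=C\delta+C\delta/\delta_n$. If $\omega_0=N$, (18) vanishes. Otherwise it is at most $C\delta^2h^{-2a}\omega_*^{d-2a}=C\delta^2/\delta_n^2$.

For small $c_3$, in every case $E\|\alpha_1\|_s^2\le(L/t)^2$ and $\rho\le\sigma_-/16$ for the class $\Theta/t$. Theorem 1(b) gives $\mathrm{Risk}(\Theta)\ge1/2$. Selecting the value nearer to $\hat\lambda$ turns any estimator into a test, so $\sup E|\hat\lambda-\lambda|\ge\delta/8$. ∎
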